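# A MONOTONE FACTORIZATION THEOREM FOR EQUATIONS IN HILBERT SPACE WITH SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $H$ be a separable real Hilbert space. We show that every homeomorphism of $H$, extended by the identity to $H\times\ell_2$, is a composition of $N$ monotone homeomorphisms, where $N$ is an absolute constant. If the homeomorphism and its inverse depend jointly continuously on a parameter in a separable metrizable space, then so do the factors. For such parameters, this characterizes the continuous equations and generalized equations whose solutions remain locally unique and continuous under changes of the parameter and of the right-hand side.

## 1. INTRODUCTION

Several implicit-function theorems that do not mention monotonicity can be deduced from theorems on monotone mappings. Kassay and Kolumbán [8] did this for the classical theorem. Alt and Kolumbán [2] did it for Robinson's theorem on nonsmooth functions [15], using the inverse of a strong approximation to make the equation strongly monotone. This raises the question whether every well-posed equation is built from monotone ones.

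Let $W$ be a separable metrizable space and $H$ a separable real Hilbert space. We consider equations

$$F(w,x)=p \tag{1.1}$$

with $F$ continuous, $w\in W$ and $x,p\in H$. We adjoin a slack variable $y\in\ell_2$ and the trivial equation $y=0$. We prove that (1.1) has a locally unique solution, continuous in $(w,p)$, if and only if locally

$$(F(w,x),y)=M_N(w,\cdot)\circ\dots\circ M_1(w,\cdot)\,(x,y). \tag{1.2}$$

Here the $M_i(w,\cdot)$ are monotone homeomorphisms of $H\times\ell_2$ which, like their inverses, are jointly continuous in all variables. The number $N$ does not depend on $F$, $W$ or $H$. No differentiability, uniform continuity or compactness is assumed.

The earlier factorization results known to us concern much more regular maps. Ballantine [4] wrote every matrix with positive determinant as a product of five positive definite matrices. Abdelgalil and Georgiou [1] recently obtained an analogue, with finitely many optimal transport maps, for diffeomorphisms of a compact manifold that are isotopic to the identity. Bartlett, Evans and Long [5] factored smooth bi-Lipschitz maps of $\mathbb R^n$ into maps near the identity. In Hilbert space, Furuya, Puthawala, de Hoop and Lassas [7] factored certain bi-Lipschitz compact perturbations of the identity, on balls and up to a reflection, into a map-dependent number of strongly monotone ones.

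Those results need no slack variables. Without slack variables we prove only an approximation theorem, and we do not know whether exact factorization then holds in infinite dimensions. Our factors need not be gradients or Lipschitz continuous.

The proof borrows Klee's device for extending homeomorphisms [9], Anderson's infinite repetition [3] and Wong's rotation of coordinates [17]. The successive corrections are in the spirit of Kolmogorov [10], and their two-sided arrangement follows the argument behind Pettis' theorem [13]. The main new point is that each correction can be absorbed into the factors already present, by using slack variables that these factors have not yet touched. Thus the number of factors never grows.

Section 2 contains the definitions and the absorption argument. Section 3 constructs the corrections, and Section 4 proves the factorization theorem. Sections 5 and 6 apply it to equations and generalized equations.

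## 2. DEFINITIONS AND AUXILIARY RESULTS

All Hilbert spaces are real and separable. A map defined on one factor of a product is extended by the identity on the other factors without change of name. Products of maps are compositions. A map $M$ is *monotone* if $\langle Mx-Mx',x-x'\rangle\ge0$ for all $x,x'$.

All maps may depend on a parameter in a separable metrizable space, which we usually suppress. *Continuous* means jointly continuous, parameter included. A *homeomorphism* is bijective for each parameter value and is continuous together with its inverse. *Smooth* means continuous with a continuous Fréchet derivative in the Hilbert space variables. A *diffeomorphism* is a smooth homeomorphism with smooth inverse.

A *gauge* is a continuous function with values in $(0,1]$. We use four standard facts.

- **(G1)** For a continuous map $\phi$ and a gauge $\eta$ there is a gauge $\delta$ such that $\|x'-x\|<\delta(x)$ implies $\|\phi x'-\phi x\|<\eta(x)$.
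- **(G2)** Every neighborhood of $\{y=0\}$ in $D\times Y$, parameter included, contains a tube $\{\|y\|<\varphi(d)\}$ with $\varphi$ a gauge.
- **(G3)** Continuous maps between Hilbert spaces can be approximated within any gauge by smooth maps.
- **(G4)** For every gauge $\eta$ on a Hilbert space there is a smooth $\sigma>0$ with $\sigma+\|\nabla\sigma\|\le\eta$.

To see them, embed the parameter space in $\ell_2$. Then (G1)–(G3) follow by smooth partitions of unity. For (G4), take a countable cover by open balls on each of which $\eta$ has a positive lower bound, and add up sufficiently small multiples of bump functions of these balls.

**Definition 2.1.** Let $q:X\to Q$ be a map that replaces some components of a product $X$ of Hilbert spaces by their norms. Let $\eta$ be a gauge on $Q$. A homeomorphism $\Phi$ of $X$ is *$\eta$-small* with respect to $q$ if

$$\|q\Phi x-qx\|<\eta(qx)\quad\text{for all }x.$$

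A homeomorphism $\phi$ is *compatible* if $q\phi=\bar\phi q$ for a homeomorphism $\bar\phi$ of $Q$.

**Lemma 2.2.** Given $\eta$ and a compatible $\phi$, there is a gauge $\delta$ such that $\Phi\Psi$, $\Phi^{-1}$ and $\phi\Phi\phi^{-1}$ are $\eta$-small whenever $\Phi$ and $\Psi$ are $\delta$-small.

*Proof.* By (G1), choose $\delta\le\eta/3$ such that $\|u'-u\|<\delta(u)$ implies $1/2<\eta(u')/\eta(u)<2$. This settles products and inverses. For conjugates, apply (G1) to $\bar\phi$ and the gauge $\eta\circ\bar\phi$. □

We denote tangent vectors by dots. A quadratic form is *coercive* if it dominates a positive multiple of the squared norm. A diffeomorphism $M$ is *regular* if $\langle DM(x)\dot x,\dot x\rangle$ is coercive at each point $x$. Regular maps are monotone and have regular inverses.

**Definition 2.3.** Let $B,V$ be Hilbert spaces, $\varepsilon$ a gauge on $B$, $0<r\le1$ and $C\ge1$. Put $[v]=(r^2+\|v\|^2)^{1/2}$. A diffeomorphism $\Phi(b,v)=(b',v')$ of $B\times V$ is *$(\varepsilon,r,C)$-admissible* if it satisfies one of the following conditions.

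- **(A1)** We have $b'=b$ and $C^{-1}[v]\le[v']\le C[v]$. At each point the form $\varepsilon(b)\|\dot b\|^2+\langle\dot v',\dot v\rangle$ is coercive, where $(\dot b,\dot v')=D\Phi(\dot b,\dot v)$.
- **(A2)** We have $v'=v$ and $\|b'-b\|+\|D\Phi-1\|\le\varepsilon(b)$, and the same holds for $\Phi^{-1}$.

Inverses of admissible maps are admissible. If $B=\{0\}$, admissible maps are regular.

Let $M$ be a homeomorphism of $B$. A homeomorphism $M'$ of $B\times V$ is an *$(r,C)$-extension* of $M$ if

$$M'(b,v)=(Mb+e,\,v')\quad\text{with}\quad\|e\|\le r,\quad\|v'\|\le C(\|v\|+r),$$

and the same relation holds between the inverses.

**Lemma 2.4.** Let $A=M_m\cdots M_1$ with regular maps $M_i$ of $B$, and let $0<r\le1$. There is a gauge $\varepsilon$ on $B$ with the following property. For every $V$ and all $(\varepsilon,r,C)$-admissible maps $\Phi_1,\dots,\Phi_m$ of $B\times V$,

$$\Phi_m\cdots\Phi_1A=M_m'\cdots M_1',$$

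where each $M_i'$ is a regular $(r,C)$-extension of $M_i$.

*Proof.* Put $T_i=M_m\cdots M_{i+1}$ and $M_i'=T_i^{-1}\Phi_iT_{i-1}$. The product telescopes as required. Write $u=T_{i-1}b$.

If $\Phi_i$ satisfies (A1), then $M_i'(b,v)=(M_ib,v'(u,v))$ is an $(r,C)$-extension. The quadratic form of its derivative is

$$\big(\langle DM_i\dot b,\dot b\rangle-\varepsilon(u)\|\dot u\|^2\big)+\big(\varepsilon(u)\|\dot u\|^2+\langle\dot v',\dot v\rangle\big).$$

The second term is coercive. The first is nonnegative for small $\varepsilon$, because the best coercivity constant of $DM_i(b)$ and the norm of $DT_{i-1}(b)$ are positive and continuous.

Suppose that $\Phi_i$ satisfies (A2). Apply (G1) to $T_i^{-1}$, $T_{i-1}^{-1}$ and their derivatives. For small $\varepsilon$, the maps $M_i'$, $(M_i')^{-1}$ and $DM_i'$ differ from the corresponding maps for $M_i\times1$ by less than any prescribed gauge of $b$. The choice of $\varepsilon$ does not involve $v$ or $V$. Hence $M_i'$ is again a regular $(r,C)$-extension. □

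**Lemma 2.5.** Let $B_1\subset B_2\subset\cdots$ be closed subspaces of $X$ with dense union and orthogonal projections $\pi_k$. Let $M_k$ be a regular map of $B_k$, and let $M_{k+1}$ be an $(r_k,C)$-extension of $M_k$, where $\sum r_k<\infty$. Then there is a monotone homeomorphism $M$ of $X$ such that $M_k\pi_kx_k\to Mx$ whenever $x_k\to x$.

*Proof.* We have $M_{k+1}\pi_{k+1}x-M_k\pi_kx=e_k+n_k$, where

$$\|e_k\|\le r_k,\qquad n_k\in B_{k+1}\ominus B_k,\qquad\|n_k\|\le C(\|\pi_{k+1}x-\pi_kx\|+r_k).$$

The $n_k$ are mutually orthogonal. Hence, for $l>k$,

$$\|M_l\pi_lx-M_k\pi_kx\|\le C\|x-\pi_kx\|+(C+1)\sum_{j\ge k}r_j .$$

The right side is independent of the parameter, is continuous in $x$, and tends to zero as $k\to\infty$. So the limit $M$ exists, is continuous and has the stated convergence property. It is monotone because every $M_k\pi_k$ is. The inverses have a limit with the same properties. Passing to the limit in $(M_k^{\mp1}\pi_k)(M_k^{\pm1}\pi_k)=\pi_k$ shows that the two limits are inverse to each other. □

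## 3. APPROXIMATION BY ADMISSIBLE MAPS

Fix $B$, $\varepsilon$ and $r$. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$.

In the next three lemmas, $D=B\times V$ has points $d=(b,v)$, and $Y$ is a further Hilbert space. Admissibility refers to the splitting $B\times(V\times Y)$, and smallness refers to $q(d,y)=(d,\|y\|)$. For a fixed orthogonal projection $\Pi$ of $V$ we put

$$\rho(d)=[\Pi v],\qquad\Omega(c)=\{(d,y):\|y\|\le c\rho(d)\}.$$

On $\Omega(c)$, any gauge of $(d,\|y\|)$ is bounded below by a gauge of $d$.

The first lemma shows that a map which is strongly monotone in $y$ may depend arbitrarily steeply on $d$.

**Lemma 3.1.** Let $S(d,y)=(d,\alpha(d,y))$ be a diffeomorphism equal to the identity outside $\Omega(c)$, $c\ge1$. Suppose that for a gauge $\kappa$ on $D$,

$$\langle D_y\alpha\,\dot y,\dot y\rangle\ge\kappa(d)\|\dot y\|^2,\qquad\|D\alpha\|\le1/\kappa(d).\tag{3.1}$$

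Then $S$ is a product of five $(\varepsilon,r,C)$-admissible maps, where $C$ depends only on $c$.

*Proof.* Choose a smooth $h:\mathbb R\to\mathbb R$ with $0\le h'\le1$, $h=0$ on $(-\infty,0]$ and $h'=1$ on $[r,\infty)$. Put

$$k(d,y)=h(\|y\|-c\rho(d))\,y/\|y\|,\qquad k(d,0)=0.$$

Then $\|y-k\|\le(c+1)\rho$. If $\xi$ is the radial component of $\dot y$, then

$$\langle\dot k,\dot y\rangle\ge h'\cdot(\xi-c\dot\rho)\,\xi\ge-\tfrac{c^2}{4}\|\dot v\|^2 .$$

Let $\lambda=\sigma^2$ for a smooth $\sigma:D\to(0,1]$, and define the diffeomorphism

$$G(d,y)=(d,y'),\qquad y'=\lambda y+(1-\lambda)k .$$

We have

$$\begin{aligned}\langle\dot y',\dot y\rangle&=\lambda\|\dot y\|^2+2\sigma\dot\sigma\langle y-k,\dot y\rangle+(1-\lambda)\langle\dot k,\dot y\rangle\\&\ge\tfrac\lambda2\|\dot y\|^2-2(c+1)^2\rho^2\|\nabla\sigma\|^2\|\dot d\|^2-\tfrac{c^2}4\|\dot v\|^2 .\end{aligned}$$

By (G4) we may assume that $2(c+1)^2\rho^2\|\nabla\sigma\|^2\le\varepsilon/2$. Let $\Lambda$ multiply the component $v$ by $1+c^2$. Then $\Lambda G$ satisfies the coercivity condition in (A1). It satisfies the growth condition because $\|y'\|\le\|y\|\le\|y'\|+(c+1)\rho$. Thus $G=\Lambda^{-1}(\Lambda G)$ is a product of two admissible maps.

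On $\Omega(c)$ the map $G$ multiplies $y$ by $\lambda$. Therefore

$$GSG^{-1}(d,y)=(d,\lambda\,\alpha(d,\tilde y)),\qquad\tilde y=y/\lambda .$$

The $y$-derivative of the last component is $D_y\alpha$. Its $d$-derivative is

$$\lambda D_d\alpha+(\alpha-D_y\alpha\,\tilde y)\,D\lambda .$$

The bracket vanishes for $\|\tilde y\|>c\rho$ and has norm at most $c\rho(1+1/\kappa)$ elsewhere. By (G4) we can choose $\sigma$ so that the $d$-derivative has norm at most $\sqrt{\varepsilon\kappa}$. The form in (A1) is then at least

$$\varepsilon\|\dot d\|^2-\sqrt{\varepsilon\kappa}\,\|\dot d\|\,\|\dot y\|+\kappa\|\dot y\|^2,$$

which is coercive. The growth condition holds because only points of $\Omega(c)$ are moved. So $GSG^{-1}$ is admissible. □

A homeomorphism of $D\times Y$ is *radial* if it has the form $(d,y)\mapsto(d,\,j(d,\|y\|)\,y/\|y\|)$, where each $j(d,\cdot)$ is an increasing homeomorphism of $[0,\infty)$. Radial homeomorphisms are compatible.

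**Lemma 3.2.** Let $K$ be a homeomorphism of $D\times Y$ that fixes $D\times\{0\}$ pointwise, and let $\eta$ be a gauge on $D$. There is a radial homeomorphism $J$, equal to the identity outside $\Omega(5)$, such that $E=J^{-1}KJ$ satisfies

$$\|qE^{\pm1}x-qx\|<\eta(d)\quad\text{for all }x=(d,y)\in\Omega(3).$$

*Proof.* Put

$$\mu=\frac{\eta}{20(1+\rho)},\qquad u_j=\frac{4\rho}{1+j\mu}\quad(j\ge0).$$

The functions $u_j$ decrease to zero locally uniformly, and $u_j-u_{j+1}\le\eta/5$. They are equicontinuous, since the derivative of $1/(1+j\mu)$ with respect to $\log\mu$ is bounded uniformly in $j$.

By (G2) there is a gauge $\varphi_0\le\rho$ such that $\|y\|<\varphi_0(d)$ and $K^{\pm1}(d,y)=(d',y')$ imply

$$\|d'-d\|+\sup_j|u_j(d')-u_j(d)|<\eta(d)/2.\tag{3.2}$$

By (G2) again, choose gauges $\varphi_{j+1}\le\varphi_j/2$ such that the tubes $T_j=\{\|y\|<\varphi_j(d)\}$ satisfy $K^{\pm1}(T_{j+1})\subset T_j$. Let $J$ send the radius $u_j(d)$ to $\varphi_j(d)$, fix $0$ and all radii from $5\rho(d)$ on, and interpolate linearly in between. This defines a radial homeomorphism.

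Points with $y=0$ are fixed by $E$. Let $0<\|y\|\le3\rho(d)$. Then $u_{j+1}(d)\le\|y\|<u_j(d)$ for some $j\ge1$. Hence $Jx\in T_j\setminus T_{j+1}$, and so $K^{\pm1}Jx\in T_{j-1}\setminus T_{j+2}$. The $Y$-component of $E^{\pm1}x$ therefore has norm between $u_{j+2}(d')$ and $u_{j-1}(d')$. By (3.2), $q$ changes by less than $\eta/2+2\eta/5$. □

**Lemma 3.3.** Let $a$ be a homeomorphism of $D$ with $c^{-1}\rho\le\rho\circ a\le c\rho$. Let $L$ be a homeomorphism of $D\times Y$, and let $s:D\to Y$ be continuous with

$$\|s\|\le c\rho,\qquad L(d,s(d))=(a(d),s(d)).\tag{3.3}$$

Let $R$ be a compatible homeomorphism equal to the identity outside $\Omega(2)$. Then for every gauge $\eta$ there is a map $P=\Psi_2L\Psi_1$ such that

$$(PRP^{-1})(aRa^{-1})^{-1}\ \text{ is $\eta$-small}.$$

Here each $\Psi_i$ is a product of ten $(\varepsilon,r,C)$-admissible maps, and $C$ depends only on $c$.

*Proof.* Put $c_1=c^2+1$. For a continuous $e:D\to Y$ with $\|e\|\le c_1\rho$, define

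$$S_e(d,y)=\Big(d,\ y+\chi\Big(\frac{\|y\|}{4c_1\rho(d)}\Big)e(d)\Big).$$

The added term is Lipschitz in $y$ with constant $1/2$, so $S_e$ is a homeomorphism. By (3.3), the map

$$K=a^{-1}S_{s\circ a^{-1}}^{-1}\,L\,S_s$$

fixes $D\times\{0\}$ pointwise. Take $J$ and $E$ from Lemma 3.2, with a gauge that is still at our disposal. Put $J_a=aJa^{-1}$. This map is radial and equals the identity outside $\Omega(5c)$. We have

$$aE=J_a^{-1}\,S_{s\circ a^{-1}}^{-1}\,L\,S_s\,J.\tag{3.4}$$

We now smooth the four factors other than $L$. If $\tilde e$ is a smooth approximation of $e$ with $\|\tilde e\|\le c_1\rho$, then $S_{\tilde e}$ satisfies (3.1). Moreover $S_e^{-1}S_{\tilde e}$ preserves $d$, moves $y$ by at most $2\|\tilde e(d)-e(d)\|$, and is the identity outside $\Omega(8c_1)$. By (G3), it can be made as small as we wish for $e=s$ and for $e=s\circ a^{-1}$.

For each of $J$ and $J_a$, the normalized profile $u\mapsto j(d,\rho(d)u)/\rho(d)$ depends continuously on $d$ and the parameter in the uniform norm. Approximate it by a locally finite sum $\sum\omega_i(d)\,j_i(u)$. Here $(\omega_i)$ is a smooth partition of unity, and the $j_i$ are fixed diffeomorphisms of $[0,\infty)$ that are linear near $0$ and equal the identity beyond $5c+1$. The resulting radial diffeomorphisms $\tilde J$ and $\tilde J_a$ satisfy (3.1). By (G1), $J^{-1}\tilde J$ and $J_a^{-1}\tilde J_a$ can be made as small as we wish.

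Let $P$ be the right side of (3.4) after these four replacements. By Lemma 3.1 it has the required form. Since $a$, $J$ and $J_a$ are compatible, Lemma 2.2 gives

$$P=a\tilde E,\qquad\tilde E=\Gamma_2E\,\Gamma_1,$$

with $\Gamma_1,\Gamma_2$ as small as we wish. Consequently, we can make $\tilde E$ and $\tilde E^{-1}$ change $q$ on $\Omega(2)$ by less than any prescribed gauge.

It remains to compare $\tilde ER\tilde E^{-1}$ with $R$. Let $x_1=\tilde E^{-1}x$. If neither $x$ nor $x_1$ lies in $\Omega(2)$, both maps fix $x$. Otherwise $qx_1$ is close to $qx$, so $qRx_1$ is close to $qRx$ by (G1). Furthermore, $q\tilde ERx_1$ is close to $qRx_1$. For $x_1\in\Omega(2)$ this holds because $Rx_1\in\Omega(2)$, and for $x_1\notin\Omega(2)$ these two points are $qx$ and $qx_1$. In each case "close" means within a gauge that we may prescribe.

Thus $\tilde ER\tilde E^{-1}R^{-1}$ can be made as small as we wish. Conjugation by $a$ and Lemma 2.2 complete the proof. □

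We now take $W\times[0,1]$ as the parameter space and call the second parameter $\theta$. A homeomorphism $g=g_\theta$ is *based* if $g_0$ is the identity. By taking a minimum over $\theta$, we may always assume that gauges do not depend on $\theta$.

**Proposition 3.4.** There are absolute constants $m$ and $C$, and for all $B,\varepsilon,r$ there is a gauge $\delta$ on $B\times[0,\infty)$, with the following property. Let $g$ be a based homeomorphism of $B\times Z$, and assume either

(a) $B=\{0\}$, or

(b) $g$ is $\delta$-small with respect to $(b,\|z\|)$.

Then for every gauge $\eta$ there is a based diffeomorphism $\Phi$ of $B\times Z\times\ell_2$ such that $\Phi g^{-1}$ is $\eta$-small with respect to $(b,z,\|y\|)$. In case (a), $\Phi$ is a product of $m$ regular maps. In case (b), it is a product of $m$ maps that are $(\varepsilon,r,C)$-admissible on $B\times(Z\times\ell_2)$.

*Proof.* In case (a) take $r=1$. Write $\ell_2=\mathbb R^2\times Y_1\times Y_2$, with $Y_1,Y_2$ infinite-dimensional and $y=(t_1,t_2,y_1,y_2)$. It suffices to obtain smallness with respect to

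$$q_0=(b,z,t_1,t_2,\|y_1\|,\|y_2\|).$$

Call a map *short* if it is a product of an absolutely bounded number of maps that are regular in case (a), or admissible with an absolute $C$ in case (b). Call a $q_0$-compatible $\phi$ *approximable* if $\Phi\phi^{-1}$ can be made arbitrarily small with $\Phi$ short. By Lemma 2.2 and the identity

$$\Phi\Psi(\phi\psi)^{-1}=(\Phi\phi^{-1})\,\phi(\Psi\psi^{-1})\phi^{-1},$$

the product of two approximable maps is approximable.

It is enough to prove that $g$ is approximable. Indeed, if $\Phi_\theta g_\theta^{-1}$ is small, then $\Phi_0$ is small because $g_0=1$. So $\Phi_0^{-1}\Phi_\theta$ is a based short approximation of $g$.

*Step 1. Reduction to two conjugates.* Let $\gamma_1$ fix $y$ and apply $g_{\theta'}$ to $(b,z)$, where

$$\theta'=\theta\,\chi\big(t_1^2/[t_2]^2\big).$$

Put $\gamma_2=\gamma_1^{-1}g$. Then $\gamma_1$ is the identity outside $\{|t_1|\le2[t_2]\}$, and $\gamma_2$ is the identity outside $\{|t_2|\le2[t_1]\}$. We treat $\gamma=\gamma_1$. For $\gamma_2$, interchange $t_1$ and $t_2$.

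Let $\tau$ add $5[t_2]$ to $t_1$. The supports of the maps $\tau^j\gamma\tau^{-j}$, $j\ge0$, are disjoint and locally finite. Their product $a$ is therefore a homeomorphism, and

$$\gamma=(a\tau a^{-1})\,\tau^{-1}.$$

The map $a$ fixes $y$ and does not depend on $y_1,y_2$. On $(b,z)$ it acts by maps of the form $g_{\theta''}$ or, in the case of $\gamma_2$, $g_{\theta''}^{-1}g_\theta$.

Write $\tau=R_1R_2$, where $R_1$ adds

$$5[t_2]\,\chi\big(\|y_1\|^2/[(t_2,y_2)]^2\big)$$

to $t_1$, and $R_2$ adds the remainder. The added functions do not depend on $t_1$, have absolutely bounded gradients, and are at most $5r$ at the origin. A shear by a function with gradient at most $1$ and value at most $r$ at the origin satisfies (A1). Dividing the functions into equal parts shows that $R_1$, $R_2$ and $\tau^{-1}$ are short. It remains to approximate $aR_1a^{-1}$ and $aR_2a^{-1}$.

For $R_i$ put

$$Y=Y_i,\qquad V=Z\times\mathbb R^2\times Y_{3-i},\qquad D=B\times V.$$

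Let $\rho=[(t_1,t_2,y_{3-i})]$ in case (a), and $\rho=[v]$ in case (b). In both cases $R_i$ is compatible with $(d,\|y_i\|)$ and equals the identity outside $\Omega(2)$. By Lemma 3.3, we need only check that $\rho\circ a$ is comparable to $\rho$, and find a short $L$ and a map $s$ satisfying (3.3), with absolute constants. Below, $y$ denotes the variable in $Y$.

*Step 2. Case (b).* Identify $Y$ isometrically with $B\times V$ and write $y=(y^B,y^V)$. Let $\beta>0$ be smooth on $B$ and independent of $\theta$. Put

$$L(b,v,y)=\Big(b+\frac{\beta(b)\,y^B}{\sqrt{1+\|y^B\|^2}},\ v+y^V,\ y\Big).$$

The change of $v$ is a linear map satisfying (A1). By (G4) and (G1) we can choose $\beta$, depending only on $\varepsilon$, so that $\|\nabla\beta\|\le1/2$ and the change of $b$ satisfies (A2). Thus $L$ is short.

By Lemma 2.2 and the description of $a$ in Step 1, we can choose $\delta$, depending only on $\beta$ and $r$, so that $a(b,v)=(b',v')$ satisfies

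$$\|b'-b\|\le r\beta(b)/2,\qquad\big|\|z'\|-\|z\|\big|\le r.$$

Then $\rho/2\le\rho\circ a\le2\rho$. With $u=(b'-b)/\beta(b)$, the map

$$s(d)=\Big(\frac{u}{\sqrt{1-\|u\|^2}},\ v'-v\Big)$$

satisfies (3.3) with $c=4$.

*Step 3. Case (a).* Here $\rho\circ a=\rho\ge1$, but $a(d)-d$ is unrestricted. Identify $Y$ with the Hilbert sum of copies of $D$ indexed by $k\ge0$, and denote the components of $y$ by $y^k$. Let $\mu_k$ be a radial diffeomorphism of $D$ that fixes the unit ball pointwise and maps the ball of radius $2$ onto the ball of radius $2^{k+1}(k+1)$.

Near any point, all but finitely many components have norm less than $1$. Hence $\mu(y)=(\mu_k(y^k))_k$ is a regular map of $Y$. Put

$$L(d,y)=\Big(d+\sum_k2^{-k-1}\mu_k(y^k),\ y\Big).$$

This is the conjugate by $\mu$ of a regular linear shear, so it is short. With $u=a(d)-d$, define

$$s(d)^k=\mu_k^{-1}\Big(2^{k+1}\max\big\{0,\ 1-\big|\|u\|-k\big|\big\}\,u\Big).$$

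The map $s$ is continuous. At most two of its components are nonzero, and each has norm at most $2$. The weights $\max\{0,1-|\|u\|-k|\}$ add up to $1$, so (3.3) holds with $c=3$.

Adding identity factors, we may use the same $m$ in both cases. □

## 4. A FACTORIZATION THEOREM FOR HOMEOMORPHISMS

We can now prove the main result.

**Theorem 4.1.** There is an absolute constant $N$ with the following property. Let $W$ be a separable metrizable space and $H$ a separable real Hilbert space. Suppose that $(w,x)\mapsto(w,f_w(x))$ is a homeomorphism of $W\times H$. Then

$$f_w\times1_{\ell_2}=M_{N,w}\circ\dots\circ M_{1,w}\quad\text{for all }w\in W,$$

where each $M_{i,w}$ is a monotone homeomorphism of $H\times\ell_2$, and $M_{i,w}^{\pm1}(\xi)$ is jointly continuous in $(w,\xi)$.

*Proof.* A translation can be absorbed into the last factor, so we may assume that $f_w(0)=0$.

We first pass to a based family. Let $Z=H\otimes\ell_2$ be the space of square-summable sequences in $H$. For a unit vector $e\in\ell_2$ put $z_e=\sum e_jz_j$. Choose a continuous path of unit vectors $e(\theta)$, $0<\theta\le1$, that ends at the first basis vector and tends weakly to zero as $\theta\to0$. Define

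$$h_\theta(z)=z+\big(f(z_{e(\theta)})-z_{e(\theta)}\big)\otimes e(\theta),\qquad h_0=1.$$

The inverse is given by the same formula with $f^{-1}$. Both are continuous at $\theta=0$, because $z_{e(\theta)}\to0$ when $\theta\to0$ and $z$ converges. Thus $h$ is a based homeomorphism, and $h_1=f\times1$. It suffices to factor $h$ after adjoining slack variables.

Put $B_0=\{0\}$, $B_1=Z$, and $B_{k+1}=B_k\times\ell_2$ for $k\ge1$. Let $X$ be the completion of their union, and let $r_k=2^{-k}$. We construct based maps $A_k$ of $B_k$, each given as a product of $m$ regular maps, starting with $A_0=1$ and $A_1=1$. We put

$$g_k=A_{k+1}\,h^{(-1)^k}A_k^{-1}\quad\text{on }B_{k+1}.$$

Once $A_k$ is known, with $k\ge1$, let $\varepsilon_k$ be its gauge from Lemma 2.4 for $r=r_k$. Let $\delta_k\le r_k$ be the gauge of Proposition 3.4 for $B_k,\varepsilon_k,r_k$. We require that

$$g_k\text{ is $\delta_k$-small with respect to }(b,\|z\|),\quad(b,z)\in B_k\times\ell_2,\quad k\ge1.\tag{4.1}$$

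Suppose that $A_0,\dots,A_{k+1}$ have been constructed, with (4.1) if $k\ge1$. Then $\delta_{k+1}$ is already determined. Apply Proposition 3.4 to $g_k$ with $\eta=\delta_{k+1}$, using case (a) for $k=0$ and case (b) otherwise. This gives a based map $\Phi$ of $B_{k+2}$. Put $A_{k+2}=\Phi A_k$. Then

$$g_{k+1}=\Phi A_k\,h^{(-1)^{k+1}}A_{k+1}^{-1}=\Phi g_k^{-1},$$

which proves (4.1) for $k+1$. For $k=0$, the map $A_2=\Phi$ is a product of $m$ regular maps. For $k\ge1$, Lemma 2.4 writes $A_{k+2}$ as a product of $m$ regular maps, each an $(r_k,C)$-extension of the corresponding factor of $A_k$.

Apply Lemma 2.5 to each of the $m$ factors, separately along the even indices $k\ge2$ and along the odd indices. The maps $A_k\pi_k$ converge along these indices to maps $A$ and $A'$ respectively. Each of these is a product of $m$ monotone homeomorphisms of $X$.

Let $x\in X$ and let $k\ge2$ be even. Then

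$$A_{k+1}\pi_{k+1}hx=g_k\xi_k,\qquad\xi_k=A_k\pi_kx+(\pi_{k+1}-\pi_k)x.$$

Here $\xi_k\to Ax$, and by (4.1)

$$\|g_k\xi_k-\xi_k\|\le2r_k+2\|(\pi_{k+1}-\pi_k)x\|\to0.$$

Hence $A'h=A$, that is, $h=(A')^{-1}A$. Inverses of monotone homeomorphisms are monotone. Setting $\theta=1$ and identifying $X$ isometrically with $H\times\ell_2$ proves the theorem with $N=2m$. □

The factors can be expressed through maps that satisfy the continuity and coercivity hypotheses of [2, Theorem 5.1].

**Corollary 4.2.** Under the assumptions of Theorem 4.1,

$$f\times1_{\ell_2}=G_{2N}^{-1}G_{2N-1}\cdots G_2^{-1}G_1,$$

where the $G_i$ are homeomorphisms, jointly continuous in $(w,\xi)$, such that

$$\langle G_i\xi-G_i\xi',\xi-\xi'\rangle\ge\|\xi-\xi'\|^2\quad\text{for all }w,\xi,\xi'.$$

*Proof.* Let $M$ be a monotone homeomorphism. The maps $1+M$ and $1+M^{-1}$ satisfy this inequality. They are bijective by Minty's theorem [12], and the inequality makes their inverses jointly continuous. Finally, $M=(1+M^{-1})^{-1}(1+M)$. □

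**Remark.** The inverses in Corollary 4.2 cannot be omitted, since a product of coercive homeomorphisms in the sense of [2] has a uniformly continuous inverse.

If $0<\dim H<\infty$, then $\ell_2$ cannot be replaced by a finite-dimensional space, because monotone homeomorphisms of $\mathbb R^n$ preserve orientation. Without slack variables there are further obstructions. A monotone homeomorphism of $\mathbb C$ that fixes $0$ changes arguments by a continuous function with values in $[-\pi/2,\pi/2]$. So the spiral $z\mapsto ze^{i\log|z|}$, familiar from [6], is not a finite product of monotone homeomorphisms.

In infinite dimensions, the slack variables can be removed at the price of an arbitrarily small error.

**Corollary 4.3.** Let $f$ be a homeomorphism of an infinite-dimensional separable Hilbert space $H$, and let $\epsilon>0$. There is a product of $3N$ monotone homeomorphisms of $H$ whose graph has Hausdorff distance at most $\epsilon$ from the graph of $f$.

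*Proof.* Write $H=H_1\times H_2$ with both factors infinite-dimensional. By the stability theorem for Hilbert manifolds [16], the projection $H_1\times\ell_2\to H_1$ is a uniform limit of homeomorphisms. Hence there is a homeomorphism $\Theta:H\times\ell_2\to H$ of the form

$$\Theta(x_1,x_2,y)=(\vartheta(x_1,y),x_2),\qquad\|\Theta(x,y)-x\|\le\epsilon/2.$$

The graph of $\hat f=\Theta(f\times1)\Theta^{-1}$ consists of the points $(\Theta(x,y),\Theta(fx,y))$. It therefore lies within Hausdorff distance $\epsilon$ of the graph of $f$.

Let $U:H\times\ell_2\to H$ be a unitary map that is the identity on $H_2$. Theorem 4.1 applies to $U(f\times1)U^{-1}$. It also applies to $\Theta U^{-1}$, with $H_2$ in the role of $\ell_2$. The map $\hat f$ is the conjugate of the first of these maps by the second. □

## 5. APPLICATION TO SINGLE-VALUED EQUATIONS

Let $W$ and $H$ be as in Theorem 4.1. Let $F$ be a continuous map from a neighborhood of $(w_0,x_0)$ in $W\times H$ to $H$, with $F(w_0,x_0)=0$.

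**Definition 5.1.** Equation (1.1) is *stably solvable* at $(w_0,x_0)$ if there is an open neighborhood $U$ of $x_0$ such that, for all $(w,p)$ near $(w_0,0)$, it has exactly one solution in $U$, and this solution is continuous in $(w,p)$.

Equivalently, $(w,x)\mapsto(w,F(w,x))$ restricts to a homeomorphism between open neighborhoods of $(w_0,x_0)$ and $(w_0,0)$. We pass from this local property to a global one by a variant of Mazur's repetition argument [11].

**Lemma 5.2.** Suppose that (1.1) is stably solvable at $(w_0,x_0)$. Then there are neighborhoods $W_0$ of $w_0$ and $U_0$ of $x_0$, and a homeomorphism $(w,x)\mapsto(w,f_w(x))$ of $W_0\times H$, such that $f_w(x)=F(w,x)$ on $W_0\times U_0$.

*Proof.* After translations it suffices to extend $\phi_w(x)=F(w,x_0+x)-F(w,x_0)$. Let $O_t$ denote the open ball of radius $t$ about $0$. Shrinking $W_0$ at each step, choose successively $R,s,r>0$ and $\lambda>1$ with the following properties for all $w\in W_0$. The local inverse $\phi_w^{-1}$ is defined on $O_R$, the local homeomorphism $\phi_w$ is defined on $\overline O_{2s}$, and

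$$\phi_w(\overline O_{2s})\subset O_{R/2},\qquad\overline O_{2r}\subset\phi_w(O_s),\qquad\phi_w(O_{s/\lambda})\subset O_r.$$

Let $\beta$ be a radial homeomorphism of $H$ that multiplies by $\lambda$ on $O_{s/\lambda}$ and is the identity outside $O_{2s}$. Then $\beta_w=\phi_w\beta\phi_w^{-1}$ extends by the identity to a homeomorphism supported in $\overline O_{R/2}$. Let $\alpha$ be a radial homeomorphism that is the identity on $O_r$ and multiplies by $\nu=R/(2r)>1$ outside $O_{2r}$. Put $T_w=\alpha\beta_w$.

For $x\in O_{s/\lambda}$ we have $T_w^{-1}\phi_w(x)=\phi_w(x/\lambda)$. Hence the formulas

$$f_w(x)=T_w^n\phi_w(\lambda^{-n}x),\qquad\|x\|<\lambda^{n-1}s,\quad n\ge0,$$

are consistent. They define a continuous, injective and open map of $W_0\times H$ that extends $\phi$ near $x=0$.

The map $T_w^{-1}$ sends $\overline O_t$ into $\overline O_{\max(R,t/\nu)}$, and it sends $\overline O_R$ into $\phi_w(O_{s/\lambda})$. So every backward orbit meets $\phi_w(O_{s/\lambda})$, and $f_w$ is surjective. □

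**Theorem 5.3.** Let $W$ be separable metrizable, $H$ a separable real Hilbert space, and $F$ continuous with $F(w_0,x_0)=0$. The following statements are equivalent.

(i) Equation (1.1) is stably solvable at $(w_0,x_0)$.

(ii) There are open neighborhoods $W_0$ of $w_0$ and $U_0$ of $x_0$ such that (1.2) holds on $W_0\times U_0\times\ell_2$. Here $N$ is the constant of Theorem 4.1, and the $M_i(w,\cdot)$ are monotone homeomorphisms of $H\times\ell_2$, jointly continuous together with their inverses.

*Proof.* Lemma 5.2 and Theorem 4.1 show that (i) implies (ii). If (ii) holds, then $(w,x,y)\mapsto(w,F(w,x),y)$ is injective and open on $W_0\times U_0\times\ell_2$. Hence $(w,x)\mapsto(w,F(w,x))$ is injective and open on $W_0\times U_0$, which gives (i). □

Theorem 5.3 describes the structure of stably solvable equations. It is not a new method for proving solvability, since the construction of the factors uses the local inverse of $F(w,\cdot)$.

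## 6. APPLICATION TO GENERALIZED EQUATIONS

With $W$ and $H$ as before, let $T:H\rightsquigarrow H$ be maximal monotone and let $f$ be continuous near $(w_0,x_0)$. Consider

$$p\in f(w,x)+T(x),\tag{6.1}$$

and suppose that $x_0$ is a solution for $(w,p)=(w_0,0)$. Stable solvability is defined as in Definition 5.1. By Minty's theorem, $S=(1+T)^{-1}$ is a nonexpansive map of $H$. Put

$$F(w,z)=f(w,Sz)+z-Sz,\qquad z_0=x_0-f(w_0,x_0).$$

**Theorem 6.1.** The generalized equation (6.1) is stably solvable at $(w_0,x_0)$ if and only if $(z,y)\mapsto(F(w,z),y)$ has, near $(w_0,z_0)$, a factorization into $N$ monotone homeomorphisms as in Theorem 5.3 (ii).

*Proof.* The formulas $x=Sz$ and $z=x+p-f(w,x)$ define mutually inverse correspondences between the solutions of $F(w,z)=p$ and those of (6.1). Both are continuous in all variables, and $z_0$ corresponds to $x_0$. Hence one problem is stably solvable exactly when the other is. Now apply Theorem 5.3. □

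In particular, let $T$ be the normal cone operator of a nonempty closed convex set, and let $f$ and $D_xf$ be continuous. Suppose that the variational inequality is strongly regular at $(w_0,x_0)$, meaning that its linearization has a locally unique solution depending Lipschitz continuously on the right-hand side. Robinson's theorem [14, Theorem 2.1], applied with the parameter $(w,p)$, then shows that (6.1) is stably solvable. Thus, once the slack variable is adjoined, every strongly regular variational inequality in this setting is locally equivalent to a chain of $N$ monotone equations, whether or not $f$ is monotone.
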